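# MINIMUM-WIDTH DECOMPOSITION OF CAUSAL DISCOVERY WITH NEARLY QUADRATICALLY MANY INDEPENDENCE TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of divide-and-conquer causal discovery depends on the number of tests that split the problem and on the size of the largest subproblem. The recent DEFT framework keeps the number of tests quadratic in the number $d$ of variables. However, its largest subproblem can contain all $d$ variables even when the causal graph is a path. We present a randomized decomposition whose largest subproblem has, with high probability, the minimum possible size $\omega$. It uses $\binom d2+O(d\omega\log(2\omega)\log d)$ pairwise independence tests, and the term $\binom d2$ disappears if groups of variables can be tested. It allows latent confounders, and its local solutions always determine the global one. We also prove that both test counts are optimal up to a factor $O(\log\omega)$ for $2\le\omega\le d/2$. In that range every deterministic algorithm needs $\Omega(d\omega^2)$ tests, which can be cubic.

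## 1 INTRODUCTION

Causal discovery (CD) asks for the causal graph behind a set of $d$ observed variables. Exact constraint-based methods need exponentially many conditional independence tests (CITs) in the worst case. Divide-and-conquer frameworks therefore choose subsets $S_1,\dots,S_K$ of the variables, run a subroutine $\mathcal A$ on each, and merge the results. Their cost has the form

$$\text{decomposition}\;+\;K\cdot T_{\mathcal A}\big(\max_k|S_k|\big)\;+\;\text{aggregation},\tag{1}$$

where $T_{\mathcal A}(s)$ is the worst-case cost of $\mathcal A$ on at most $s$ variables. We call $\max_k|S_k|$ the *width*. Since $T_{\mathcal A}$ is typically exponential, a framework should control both the first term and the width.

**Existing Works.** Recursive frameworks search for a cut set at every step (Xie & Geng, 2008; Shen et al., 2025; Li et al., 2026). DEFT (Anonymous, 2027) avoids this search by grouping variables that have the same marginal dependencies. Its main theorem bounds (1) by $O(d^2T+KT_{\mathcal A})$, where $T$ is the cost of a CIT. The theorem assumes causal sufficiency and leaves the width uncontrolled. On a graph with a single source, all variables are pairwise dependent, so DEFT returns the original problem. Recursive elimination methods (Mokhtarian et al., 2021; Akbari et al., 2021) do confine their searches to small sets, but they run an exponential search to select each variable to eliminate.

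**High-Level Solution.** We eliminate, one at a time, variables with small Markov boundaries. An elimination can change about $\omega^2$ relations among the remaining variables, and refreshing all of them leads to a cubic number of tests. We instead keep outdated supersets of the boundaries and inspect them by sampling. The elimination rule ensures that these supersets never have to grow. A superset that is $r$ elements too large can be inspected with about $\omega/r$ samples, up to a logarithmic factor. Each variable meets each value of $r$ at most once, so its total cost is a harmonic sum.

**Contributions.**

1. We give a decomposition that attains the minimum width $\omega$ on every graph with high probability, using $\binom d2+O(d\omega\log(2\omega)\log d)$ pairwise CITs (Theorem 4). For $\omega=o(d/\log^2d)$, this is asymptotically the cost of DEFT's grouping step alone. With group CITs, $O(d\omega\log(2\omega)\log d)$ tests suffice.

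2. The decomposition retains *correctness-and-completeness* without causal sufficiency, and aggregation needs no tests (Theorems 2 and 3).

3. We prove lower bounds of $\binom d2-2d\omega$ pairwise CITs, $\Omega(d\omega\log d)$ group CITs, and $\Omega(d\omega^2)$ group CITs for deterministic algorithms (Theorem 5). Thus no deterministic method attains minimum width on all graphs with $o(d^3)$ tests.

## 2 PRELIMINARIES

**Graphical Models.** Let $G$ be a directed acyclic graph (DAG) on $\boldsymbol X\cup\boldsymbol L$. The $d\ge2$ variables in $\boldsymbol X$ are observed, and those in $\boldsymbol L$ are latent. The *family* of a vertex $c$ is $\mathrm{Fa}(c)=\mathrm{Pa}(c)\cup\{c\}$, and $\mathrm{Fa}(D)=\bigcup_{c\in D}\mathrm{Fa}(c)$. The set $\mathrm{An}(V)$ consists of $V$ and its ancestors. The *moral graph* $H_V$ has vertex set $\mathrm{An}(V)$ and joins two vertices if they lie in a common family $\mathrm{Fa}(c)$ with $c\in\mathrm{An}(V)$.

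**Statistical Relations.** For disjoint $Y,Y',Z\subseteq\boldsymbol X$, a *group CIT* asks whether $Y\perp\!\!\!\perp Y'\mid Z$. It is *pairwise* if $|Y|=|Y'|=1$. As in the analysis of DEFT, tests are answered by an oracle.

**Assumption 1 (Markov Property and Faithfulness).** *$Y\perp\!\!\!\perp Y'\mid Z$ holds iff $Z$ d-separates $Y$ and $Y'$ in $G$.*

We use the *moralization criterion* (Lauritzen et al., 1990): $Z$ d-separates $Y$ and $Y'$ iff every path from $Y$ to $Y'$ in $H_{Y\cup Y'\cup Z}$ meets $Z$. It implies *weak union*: moving elements of $Y$ or $Y'$ into $Z$ preserves an independence.

**Definition 1 (Decomposition).** A *decomposition* is an ordered partition of $\boldsymbol X$ into nonempty groups $R_1,\dots,R_K$, together with sets $C_k\subseteq R_{<k}:=R_1\cup\dots\cup R_{k-1}$, such that

$$R_k\perp\!\!\!\perp R_{<k}\setminus C_k\mid C_k\qquad\text{for all }k.$$

Its *subproblems* are the sets $R_k\cup C_k$. Its *width* is the size of the largest subproblem.

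DEFT's causal graph of groups gives a decomposition: order the groups topologically and let $C_k$ be the union of the parent groups of $R_k$.

## 3 DECOMPOSITION VIA SAMPLED LAZY ELIMINATION

This section presents Sampled Lazy elIMination (**SLIM**). Section 3.1 outlines the method, and Sections 3.2 to 3.6 give the details.

### 3.1 AN OVERVIEW

**A. Global Structure.** Certain sets of variables, which we call cells, cannot be split by any decomposition. Eliminating a variable with a small boundary never creates a large cell (Section 3.2).

**B. Local Problems.** SLIM finds such variables by sampling. Each elimination produces one subproblem (Section 3.3).

**C. Global Solution.** The decomposition and the local solutions together supply a separating set for every separable pair. These sets determine the equivalence class (Sections 3.4 and 3.5).

**D. Computational Complexity.** The analysis charges each test to a deleted edge or to one of nearly $d\omega$ probes (Section 3.6).

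### 3.2 CELLS AND THE BOUNDARY GRAPH

**Definition 2 (Boundary Graph).** For $V\subseteq\boldsymbol X$, the graph $M_V$ on $V$ joins $x$ and $y$ iff $x\not\perp\!\!\!\perp y\mid V\setminus\{x,y\}$. The neighborhood $N_V(x)$ of $x$ in $M_V$ is its *boundary*.

**Definition 3 (Cells).** Call the vertices of $\mathrm{An}(V)\setminus V$ *hidden*. Let $\Gamma_V$ be the undirected graph on $\mathrm{An}(V)$ that joins each hidden vertex to its children in $\mathrm{An}(V)$. Each connected component $D$ of $\Gamma_V$ defines a *cell* $V\cap\mathrm{Fa}(D)$ of $V$. We write $\omega$ for the size of the largest cell of $\boldsymbol X$.

Without latent variables, the cells of $\boldsymbol X$ are the families, so $\omega$ is the maximum in-degree plus one. In general, a cell is a c-component (Tian & Pearl, 2002) together with its observed parents.

**Lemma 1.** *Let $\emptyset\ne V\subseteq\boldsymbol X$.*

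*(a) Two variables are adjacent in $M_V$ iff they share a cell of $V$. For $x\in V$ and $Y\subseteq V\setminus\{x\}$, we have $x\perp\!\!\!\perp Y\mid V\setminus(Y\cup\{x\})$ iff $Y\cap N_V(x)=\emptyset$.*

*(b) For some $z\in V$, the set $N_V(z)\cup\{z\}$ is a cell of $V$.*

*(c) For $v\in V$, every cell of $V\setminus\{v\}$ is a cell of $V$ or a subset of $N_V(v)$. The graphs $M_V$ and $M_{V\setminus\{v\}}$ agree on every pair in $V\setminus\{v\}$ that is not contained in $N_V(v)$.*

**Theorem 1 (Cells Cannot Be Split).** *In any decomposition, a cell $F$ of $\boldsymbol X$ lies in $R_k\cup C_k$, where $R_k$ is the last group that meets $F$. Hence every decomposition has width at least $\omega$.*

Both statements are proved in Appendix A.1.

*Remark 1.* The proof also covers frameworks that recursively replace $Y\cup Y'\cup Z$ by $Y\cup Z$ and $Y'\cup Z$ when $Y\perp\!\!\!\perp Y'\mid Z$ (Xie & Geng, 2008; Li et al., 2026). One of their final subproblems has at least $\omega$ variables.

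### 3.3 PROBLEM DECOMPOSITION

SLIM maintains the set $V$ of remaining variables, a width budget $t$, and a set $\mathcal Q$ of variables awaiting a visit. It also maintains a supergraph $B$ of $M_V$, with neighborhoods $B(x)$. No edge is ever added to $B$.

**Probes.** A *probe* of $Y\subseteq B(x)$ from $x$ is *positive* if $Y$ meets $N_V(x)$ and *negative* otherwise. A negative probe deletes from $B$ all edges between $x$ and $Y$. Our analysis covers two implementations.

- *Group:* make the single CIT in Lemma 1(a).
- *Pairwise:* test $x\perp\!\!\!\perp y\mid V\setminus\{x,y\}$ for each $y\in Y$ in turn. Delete the edge $xy$ after an independent answer, and stop at the first dependent answer.

*Binary splitting* probes $B(x)$ and then recursively probes both halves of each positive set that has more than one element, skipping elements already deleted. It ends with $B(x)=N_V(x)$ after at most $1+2|N_V(x)|\lceil\log_2d\rceil$ probes.

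> **Algorithm 1: SLIM**
>
> Set $V\leftarrow\boldsymbol X$, $\mathcal Q\leftarrow\boldsymbol X$, $t\leftarrow1$ and $\lambda\leftarrow\lceil24\ln d\rceil$. Let $B$ be the complete graph.
>
> Repeat the following while $V\neq\emptyset$. If $\mathcal Q=\emptyset$, set $t\leftarrow t+1$ and $\mathcal Q\leftarrow V$. Remove any $x$ from $\mathcal Q$ and *visit* it by Steps 1–4. Rejecting $x$ ends the visit.
>
> 1. **Screen** (only if $|B(x)|\ge8t$). Probe $2\lambda$ fresh random subsets of $B(x)$, each containing every element independently with probability $1/(4t)$. If at least $\lambda$ probes are positive, reject $x$. Otherwise run binary splitting.
> 2. **Thin.** While $|B(x)|\ge t$, run the following *round*. Put $b=|B(x)|$ and $r=b-t+1$. Probe up to $\lceil\lambda b/r\rceil$ independent uniform elements of $B(x)$, stopping at the first negative probe. If none is negative, reject $x$.
> 3. **Check.** While two distinct $y,y'\in B(x)$ are non-adjacent in $B$, probe $\{y\}$ and $\{y'\}$. If both are positive, reject $x$.
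> 4. **Eliminate.** Record $C_x\leftarrow B(x)$, add $B(x)$ to $\mathcal Q$, and remove $x$ from $V$ and $B$.
>
> Return the groups $\{x\}$, with the sets $C_x$, in reverse order of elimination.

The algorithm does not know $\omega$. We say that it makes a *mistake* if Step 1 or 2 rejects a variable with $|N_V(x)|<t$, or if Step 1 starts binary splitting on a variable with $|N_V(x)|\ge8t$.

**Lemma 2.** *Every run of Algorithm 1 keeps $M_V\subseteq B$. It terminates with a final budget $\bar t\le d$ after at most $2d\bar t$ visits, and it returns a decomposition of width at most $\bar t$. If it makes no mistake, then $\bar t\le\omega$.*

The proof is in Appendix A.2.

### 3.4 LOCAL SOLUTION IDENTIFICATION

The subroutine $\mathcal A$ is applied to the $d$ subproblems $S_x=\{x\}\cup C_x$, which can be solved in parallel. For each pair in $S_x$, it must return a separating subset of $S_x$ or report that none exists. Exhaustive search does this with at most $|S_x|^22^{|S_x|}$ CITs. Call a pair *separable* if some subset of $\boldsymbol X$ separates it.

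**Theorem 2 (Correctness-and-Completeness).** *Suppose $x$ is eliminated before $y$. If $y\notin C_x$, then $x\perp\!\!\!\perp y\mid C_x$. If $y\in C_x$, then $x$ and $y$ are separable iff some subproblem contains $x$, $y$ and a set that separates them.*

The proof, in Appendix A.3, adapts the separation arguments of Xie & Geng (2008) and Li et al. (2026).

### 3.5 GLOBAL SOLUTION AGGREGATION

For $x$ eliminated before $y$, keep the edge $xy$ iff $y\in C_x$ and no local solution separates the pair. For every other pair, store the separating set given by Theorem 2.

**Theorem 3 (Exact Aggregation).** *In every run, aggregation recovers the Markov equivalence class over $\boldsymbol X$ without further CITs.*

*Proof.* By Theorem 2, the kept edges are exactly the inseparable pairs, and every other pair has a stored separating set. From this input alone, the rules R0–R10 of Zhang (2008) produce the maximally informative partial ancestral graph. If $\boldsymbol L$ is known to be empty, orienting the v-structures and applying the rules of Meek (1995) produces the essential graph. □

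### 3.6 TIME COMPLEXITY ANALYSIS

Let $T$ be the worst-case cost of a pairwise CIT. A test may involve all $d$ variables, so we take $T\ge d$.

**Theorem 4 (Main Theorem).** *Under Assumption 1, Algorithm 1 always returns a decomposition. With probability at least $1-d^{-2}$, the decomposition has the minimum possible width $\omega$, and the algorithm makes*

$$O\big(d\,\omega\log(2\omega)\log d\big)\ \text{ group CITs,}\qquad\text{or}\qquad\binom d2+O\big(d\,\omega\log(2\omega)\log d\big)\ \text{ pairwise CITs,}$$

*depending on the implementation. On this event, the pairwise version finds the global skeleton and a separating set for every separable pair in total time*

$$O\Big(\big(d^2+d\,\omega\log(2\omega)\log d\big)\,T+d\,T_{\mathcal A}(\omega)\Big).$$

*Proof.* **Rounds.** Fix $x$. The quantity $r=|B(x)|-t+1$ never increases. A round ends with a deletion at $x$ or with a rejection. After a rejection, $x$ re-enters $\mathcal Q$ only when $t$ increases or a member of $B(x)$ is eliminated. Each of these events lowers $r$. Hence the rounds of $x$ have distinct values $r\in\{1,\dots,d-1\}$.

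**Mistakes.** Condition on the history before a screen. Since $N_V(x)\subseteq B(x)$, its probes are independently positive with probability $1-(1-\frac1{4t})^{|N_V(x)|}$. This is at most $1/4$ if $|N_V(x)|<t$, and at least $1-e^{-2}>3/4$ if $|N_V(x)|\ge8t$. By Hoeffding's inequality, the screen makes a mistake with probability at most $e^{-\lambda/4}\le d^{-6}$.

In a round with $|N_V(x)|<t$, at least $r$ of the $b$ elements of $B(x)$ lie outside $N_V(x)$. The round therefore rejects with conditional probability at most $(1-r/b)^{\lambda b/r}\le e^{-\lambda}\le d^{-6}$.

There are at most $2d^2$ screens by Lemma 2, and at most $d^2$ rounds. So the probability of any mistake is at most $3d^{-4}\le d^{-2}$. Assume from now on that none occurs. Lemma 2 and Theorem 1 then show that the width is exactly $\omega$ and that there are at most $2d\omega$ visits.

**Probes.** We count the probes in each step.

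- The random subsets of Step 1 account for at most $4\lambda d\omega$ probes.
- Binary splitting on $x$ takes $O(\omega\log d)$ probes and leaves $|B(x)|<8t$. This inequality persists, so splitting happens at most once per variable.
- Step 2 is reached only with $b<8t\le8\omega$. Since the values of $r$ are distinct, each variable spends at most $\sum_{r=1}^{8\omega}(1+8\lambda\omega/r)=O(\lambda\omega\log(2\omega))$ probes there.
- An iteration of Step 3 uses two probes. It either ends a visit or deletes an edge at a variable with $|B(x)|<\omega$. There are thus at most $2d\omega+d\omega$ iterations.

The total is $O(d\omega\log(2\omega)\log d)$, which proves the group bound. A pairwise CIT either deletes an edge of $B$ or is the last CIT of its probe. At most $\binom d2$ edges are deleted, which proves the pairwise bound.

**Time.** Preparing a probe takes $O(d)$ steps. For Step 3, push each deleted edge $yy'$ onto a stack at every common $B$-neighbor $x$ of $y$ and $y'$. When reading the stack of $x$, discard pairs no longer contained in $B(x)$. This takes $O(d)$ steps per deletion. Merging the local solutions takes $O(d^2+d\omega^2)$ steps. Since $T\ge d$, the stated bound absorbs these costs. The $d$ calls to $\mathcal A$ cost at most $d\,T_{\mathcal A}(\omega)$. □

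Table 1: **Comparison of guarantees.** The SLIM entries hold with high probability.

| | DEFT | SLIM (pairwise) | SLIM (group) |
|---|---|---|---|
| CITs for decomposition | $\binom d2$ to $2\binom d2$ | $\binom d2+O(d\omega\log(2\omega)\log d)$ | $O(d\omega\log(2\omega)\log d)$ |
| Width | up to $d$, even if $\omega=2$ | $\omega$ | $\omega$ |
| Latent confounders | excluded | allowed | allowed |

## 4 LOWER BOUNDS

The following bounds hold even without latent variables, and even if the algorithm knows $\omega$.

**Theorem 5.** *Let $d$ be sufficiently large and $2\le\omega\le d/2$. Let $\mathcal G$ be the class of DAGs on $\boldsymbol X$ with maximum in-degree $\omega-1$.*

*(i) Suppose an algorithm uses pairwise CITs and always returns a decomposition on $\mathcal G$. Then on some $G\in\mathcal G$, every run that attains width $\omega$ makes at least $\binom d2-2d\omega$ tests.*

*(ii) Suppose that on every $G\in\mathcal G$, with probability at least $2/3$, an algorithm returns a decomposition of width $\omega$ within $q$ group CITs. Then $q=\Omega(d\omega\log d)$.*

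*(iii) If the algorithm in (ii) is deterministic, then $q=\Omega(d\omega^2)$.*

The proof is in Appendix A.4. By (i), the pairwise count of SLIM has the optimal leading constant when $2\le\omega=o(d/\log^2d)$. By (ii), its group count is optimal up to a factor $O(\log\omega)$. At $\omega=\lfloor d/2\rfloor$, the randomized complexity lies between $\Omega(d^2\log d)$ and $O(d^2\log^2d)$, while the deterministic complexity is $\Omega(d^3)$.

## 5 RELATED WORKS

**Divide-and-conquer approach.** Xie & Geng (2008) split the variables recursively along conditional independences. Li et al. (2026) extended that scheme to latent variables. They learn an independence graph at every recursive call and choose cuts by a balancing score. Anonymous (2027) reports an $O(d^3)$ decomposition cost for HCD (Shen et al., 2025) and lowers it to $O(d^2)$ with DEFT. For different outputs, Shiragur et al. (2024) learn a causally consistent partition graph with $O(d^5)$ tests, and Franquesa Monés et al. (2026) learn the essential graph with $d^{O(s)}$ tests, where $s$ is the size of its largest undirected clique.

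**Elimination approach.** This is the closest line of work. Squires et al. (2020) study the graphs $M_V$ under minimum-degree and related ordering heuristics. They show that eliminating a variable adds edges only inside its boundary, and adds none if the variable has no remaining descendant. Lemma 1(b,c) expresses these facts through cells. MARVEL (Mokhtarian et al., 2021) and L-MARVEL (Akbari et al., 2021) eliminate removable variables and update boundaries locally. They use $O(d^2+dk^22^k)$ tests, where $k$ is the maximum in-degree or its analogue for ancestral graphs. Our contribution is the near-quadratic cost of finding a minimum-width order, together with the lower bounds.

**Borrowed techniques.** Binary splitting and size estimation by random pools are standard in group testing (Du & Hwang, 2000; Damaschke & Sheikh Muhammad, 2010). Step 3 is in the spirit of watched literals (Moskewicz et al., 2001). The inseparability behind Theorem 1 parallels that of parametrizing sets (Hu & Evans, 2020). Hiding a missing edge in a nearly complete DAG is a device of Zhang et al. (2024), which we apply at many nested levels.

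## 6 CONCLUSION

A causal discovery problem can be decomposed with minimum width using nearly quadratically many tests, on every graph and in the presence of latent confounders. Unless $\omega$ is within a factor of about $\log^2d$ of $d$, asymptotically one test per pair of variables suffices. Randomization is necessary for a subcubic bound on all graphs.

## A PROOFS

### A.1 PROOFS FOR LEMMA 1 AND THEOREM 1

Call a path in $H_V$ *hidden* if all its interior vertices are hidden. We first record two observations about distinct $x,y\in V$.

**(O1)** *If a hidden path joins $x$ and $y$, then they share a cell.* Each edge of the path lies in a family, and the families of consecutive edges share a hidden vertex. A hidden vertex of $\mathrm{Fa}(c)$ equals $c$ or is adjacent to $c$ in $\Gamma_V$. So all these families belong to vertices of one component.

**(O2)** *If $x,y$ lie in the cell $F$ of a component $D$, then they are joined by a hidden path that also lies in $H_F$.* Choose $c,c'\in D$ with $x\in\mathrm{Fa}(c)$ and $y\in\mathrm{Fa}(c')$. Along a path from $c$ to $c'$ in $\Gamma_V$, consecutive families share a hidden vertex. These vertices give a walk from $x$ to $y$, and hence a hidden path, whose edges lie in families of vertices of $D$. Each hidden vertex of $D$ has a directed path to $V$, which stays in $D$ up to and including its first vertex in $V$. Thus $D\subseteq\mathrm{An}(D\cap V)\subseteq\mathrm{An}(F)$, and the hidden path lies in $H_F$.

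*Proof of Lemma 1.* (a) By the moralization criterion, $x\not\perp\!\!\!\perp Y\mid V\setminus(Y\cup\{x\})$ iff a hidden path joins $x$ to some $y\in Y$. For singleton $Y$, (O1) and (O2) give the first claim. Comparing general $Y$ with singletons gives the second.

(b) Let $z$ be the last element of $V$ in a topological order of $G$. It has no child in $\mathrm{An}(V)$, so it lies in $\mathrm{Fa}(D)$ for exactly one component $D$. By (a), the cell of $D$ is $N_V(z)\cup\{z\}$.

(c) Put $V'=V\setminus\{v\}$, and let $D$ be a component of $\Gamma_V$ with $v\notin\mathrm{Fa}(D)$. Then $D\subseteq\mathrm{An}(D\cap V)\subseteq\mathrm{An}(V')$, and the edges inside $D$ persist in $\Gamma_{V'}$. The only new edges of $\Gamma_{V'}$ join $v$ to its children, and none of these vertices is in $D$. So $D$ is a component of $\Gamma_{V'}$ with the same cell.

Every other component of $\Gamma_{V'}$ lies in the union of the components of $\Gamma_V$ whose cells contain $v$. By (a), its cell lies in $N_V(v)$.

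Finally, a pair in $V'$ that is not contained in $N_V(v)$ can lie only in cells of the first kind, for both $V$ and $V'$. By (a), its adjacency is unchanged. □

*Proof of Theorem 1.* Let $F\subseteq Y\subseteq\boldsymbol X$, and let $x,y\in F$ be distinct. By (O2) with $V=\boldsymbol X$, a path with latent interior joins them in $H_F\subseteq H_Y$. Hence

$$x\not\perp\!\!\!\perp y\mid Y\setminus\{x,y\}.\tag{2}$$

Take $Y=R_1\cup\dots\cup R_k$ and $x\in F\cap R_k$. If some $y\in F$ were outside $R_k\cup C_k$, Definition 1 and weak union would contradict (2). □

For Remark 1, (2) and weak union likewise show that a cell contained in $Y\cup Y'\cup Z$ cannot meet both $Y$ and $Y'$ when $Y\perp\!\!\!\perp Y'\mid Z$.

### A.2 PROOF FOR LEMMA 2

**Validity.** Probes delete only non-edges of $M_V$. When $x$ is eliminated, Lemma 1(c) places every new edge of the boundary graph inside $N_V(x)\subseteq B(x)$. Step 3 has ensured that $B(x)$ is a clique of $B$. So $M_V\subseteq B$ holds throughout.

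At that moment, Lemma 1(a) gives $x\perp\!\!\!\perp V\setminus S_x\mid C_x$, and Step 2 has ensured $|S_x|\le t$. The output is therefore a decomposition of width at most $\bar t$. Moreover, new cells lie in $N_V(x)$, which has fewer than $t$ elements. By induction,

$$\text{every cell of }V\text{ has at most }\max\{\omega,\,t-1\}\text{ elements.}\tag{3}$$

**The budget.** Suppose $t$ is about to increase, so $\mathcal Q=\emptyset$ and $V\neq\emptyset$. Let $z$ be as in Lemma 1(b). It was last rejected under the current budget. Since then, no current $B$-neighbor of $z$ has been eliminated, as that would have returned $z$ to $\mathcal Q$. By Lemma 1(c), its boundary is the same as at that rejection.

A rejection in Step 3 would exhibit two members of $N_V(z)$ that are non-adjacent in $B$. This is impossible, because $N_V(z)$ is a clique of $M_V\subseteq B$. So $z$ was rejected in Step 1 or 2, during a visit that began with $|B(z)|\ge t$. This gives $t\le d-1$, and hence $\bar t\le d$.

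If no mistake was made, then $|N_V(z)|\ge t$. The cell $N_V(z)\cup\{z\}$ then has at least $t+1$ elements, and (3) forces $t+1\le\omega$. Hence $\bar t\le\omega$.

**Visits.** Each value of $t$ inserts at most $d$ variables into $\mathcal Q$, and each elimination inserts fewer than $\bar t$. So there are at most $2d\bar t$ visits. Each visit is finite, since every iteration of Step 2 or 3 deletes an edge or ends the visit. □

### A.3 PROOF FOR THEOREM 2

The first claim follows from Definition 1, and the "if" direction of the second is immediate. Suppose that $y\in C_x$ and that $x,y$ are separable.

Put $H=H_{\{x,y\}}$. Say that a set *cuts* if it contains an interior vertex of every $x$–$y$ path in $H$. By the moralization criterion, $\boldsymbol X$ cuts. Conversely, if $S\subseteq\boldsymbol X$ cuts, then $(S\cap\mathrm{An}(\{x,y\}))\setminus\{x,y\}$ separates $x$ and $y$. So it suffices to find a subproblem that contains $x,y$ and cuts.

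Among the successive sets of remaining variables that contain $x$, let $V$ be the last one that cuts. Let $v$ be the variable eliminated from it, and put $R=V\setminus S_v$. Since $v\perp\!\!\!\perp R\mid C_v$ and $H\subseteq H_V$,

$$\text{no path in }H\text{ from }v\text{ to }R\text{ avoids }C_v.\tag{4}$$

If $S_v$ does not cut, there is an $x$–$y$ path $P$ in $H$ whose interior avoids $S_v$. As $V$ cuts, this interior meets $R$.

*Case $v=x$.* Then $x,y\in S_v$. An initial segment of $P$ would contradict (4), so $S_v$ cuts.

*Case $v\ne x$.* Then $V\setminus\{v\}$ does not cut. So some $x$–$y$ path $P'$ in $H$ has $v$ as its only interior vertex in $V$. Applying (4) to the two halves of $P'$ gives $x,y\in C_v$.

One of $x,y$ is not an ancestor of the other, so it has no child in $\mathrm{An}(\{x,y\})$. Its neighbors in $H$ are its parents, which form a clique. If $P$ existed, the vertices of $P$ and $P'$ next to this endpoint would therefore be equal or adjacent. The two interiors would then connect $v$ to $R$ while avoiding $C_v$, contradicting (4). So $S_v$ cuts. □

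### A.4 PROOF FOR THEOREM 5

**Part (i).** Let $G$ be a complete DAG on $\omega$ variables together with $d-\omega$ isolated variables. Call a pair *covered* if it lies in some $R_k\cup C_k$ and meets $R_k$. A decomposition of width $\omega$ covers at most $d\omega$ pairs.

Suppose a run neither tests nor covers a pair $x,y$ of isolated variables. Adding the edge $x\to y$ keeps the graph in $\mathcal G$ and changes only the tests of this pair. The same run then occurs on the new graph, where its output violates Theorem 1. So the run makes at least $\binom{d-\omega}2-d\omega\ge\binom d2-2d\omega$ tests. □

For the other parts, note that by Theorem 1, *every family of size $\omega$ is a subproblem of every decomposition of width $\omega$*. We stop the algorithm if it attempts more than $q$ tests.

**Part (ii) for $\omega\le\sqrt d$.** Take $p=\lfloor d/2\rfloor$ sources and $p$ sinks, plus one isolated variable if $d$ is odd. Give each sink an independent uniform set of $\omega-1$ sources as parents. Some fixing of the algorithm's coins succeeds on at least $2/3$ of these graphs, and it has at most $2^q$ outputs.

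Suppose an output has $k_i$ subproblems that contain the $i$-th sink and no other sink. It is correct for at most $\prod_ik_i\le2^{\sum_ik_i}\le2^d$ graphs. Hence $2^{q+d}\ge\frac23\binom p{\omega-1}^p$, which gives $q=\Omega(d\omega\log d)$. □

This also proves (iii) for bounded $\omega$. In the remaining cases we may assume that $\omega$ is large.

**The hard blocks.** Let $n=\lfloor\omega/4\rfloor$ and $h=\omega-2n\ge2n$, and let $2\le g\le n/4$. A *block* has two known parts: $W=W_0\cup W_1$, with disjoint halves of size $n$, and $U$, of size $h+g$.

Order $W$ first, followed by $U$ in a hidden order $u_1,\dots,u_h,z_1,\dots,z_g$. Choose hidden sets $E_j\subseteq W_{j\bmod2}$ with $|E_j|=j$. The block has every forward edge except $w\to z_j$ for $w\in E_j$. Put $U_j=\{u_1,\dots,u_h,z_1,\dots,z_j\}$. Then

$$\mathrm{Fa}(z_j)=(W\setminus E_j)\cup U_j$$

has exactly $\omega$ elements, and no family is larger. A block has at most $2\omega$ variables. Since groups are disjoint and nonempty, at most $2\omega$ subproblems of an output lie inside it.

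**Lemma 3.** *A pairwise CIT in a block is answered "independent" iff it has the form $w\perp\!\!\!\perp z_j\mid Z$ with $w\in E_j$, $Z\cap U=U_{j-1}$ and $Z\supseteq W\setminus E_j$.*

*Proof.* These independences hold by the local Markov property and weak union. Conversely, the only non-adjacent pairs are $w,z_j$ with $w\in E_j$. Suppose $Z$ separates such a pair.

Every $w'\in W\setminus E_j$ is a non-collider on the path $w,w',z_j$, so $w'\in Z$. Let $u$ be the immediate predecessor of $z_j$. Consecutive sets $E_k$ are disjoint, so $w\to u\to z_j$ is a path and $u\in Z$. For every other $y\in U_{j-1}$, the path $w\to u\leftarrow y\to z_j$ then forces $y\in Z$. If $j<g$, then $z_{j+1}$ is a common child of $w$ and $z_j$. So $Z$ avoids $z_{j+1}$ and its descendants $z_{j+2},\dots,z_g$. □

For a test of $w\in W$ against $x\in U$ given $Z$, call $(Z\cap U)\cup\{x\}$ its *support*. The test has *level* $j\in\{1,\dots,g\}$ if its support has $h+j$ elements. Lemma 3 has three consequences.

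- Tests without a level are answered "dependent".
- A level-$j$ test is answered "independent" only if its support is $U_j$, $x=z_j$ and $w\in E_j$.
- The data $I_j=(z_k,E_k)_{k>j}$ determine $U_j$ and all answers at levels above $j$.

The hard graphs consist of $m=\lfloor d/(2\omega)\rfloor$ disjoint blocks, with the remaining variables isolated. Two sets are d-separated by $Z$ iff all pairs between them are. So we replace each group CIT by pairwise CITs, stopping at the first dependent answer. The algorithm then receives *at most $q$ dependent answers*. Each comes from a pair inside one block, and the answers for such pairs depend only on that block.

**Part (ii) for $\omega>\sqrt d$.** Take $g=\lfloor\sqrt n\rfloor$. Choose all hidden orders and all sets $E_j$ independently and uniformly. Some block gives at most $q/m$ dependent answers in expectation. By Markov's inequality, with probability at least $1/2$ the algorithm succeeds with fewer than $Q=\lceil6q/m\rceil$ dependent answers from this block. Fix its coins and the other blocks so that this remains true, and abort it at the $Q$-th such answer. We show that $Q=\Omega(n^2\log n)$. We may assume $Q\le n^2\ln n$.

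Fix $2\le j\le g$ and condition on $I_j$. Simulate the algorithm, answering "dependent" at all levels up to $j$ in this block and truthfully elsewhere. This produces a fixed list of tests and possibly an output. The real run follows the simulation until one of the tests at these levels is in fact independent, which we call a *hit*. The following bounds hold.

- A level-$j$ test is a hit with probability at most $\frac1{2n}\cdot\frac jn$.
- A test of level $k<j$ must specify $U_k\subsetneq U_j$, the element $z_k$, and a member of $E_k$. It is a hit with probability at most $\frac1{2n}\cdot\frac1{2n}\cdot\frac kn\le n^{-5/2}$. The simulation contains at most $Q$ such tests.
- The simulated output has $\mathrm{Fa}(z_j)$ as a subproblem with probability at most $2\omega/\binom nj\le2\omega/\binom n2$.

Put $q_j=\lfloor n^2/(4j)\rfloor$. Consider the event that the simulation has a hit among its first $q_j$ level-$j$ tests, has a hit at a lower level, or outputs $\mathrm{Fa}(z_j)$. For large $n$, its probability is at most

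$$\frac18+\frac{\ln n}{\sqrt n}+\frac{2\omega}{\binom n2}\le\frac14.$$

A successful run outside this event must leave the simulation. It can do so only after receiving $q_j$ dependent answers at level $j$. So, averaging over $I_j$, the real run receives at least $q_j$ such answers with probability at least $1/4$. Summing expectations over the levels gives

$$Q\ge\frac14\sum_{j=2}^gq_j=\Omega(n^2\log n).$$

Thus $q=\Omega(m\,\omega^2\log\omega)=\Omega(d\omega\log d)$. □

**Part (iii).** Take $g=\lfloor n/4\rfloor$ and $s=\lfloor n^2/4\rfloor$. An adversary treats each block separately, in stages $j=g,g-1,\dots$. In stage $j$ it has fixed $I_j$. It answers truthfully above level $j$ and answers "dependent" otherwise. When the number of tests so far with support $U_j$ reaches $s$, it chooses $z_j\in U_j$ such that

1. fewer than $n/2$ of these tests have $x=z_j$, and
2. fewer than $s$ tests so far have support $U_j\setminus\{z_j\}$.

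It then chooses $E_j$ among the more than $n/2$ elements of $W_{j\bmod2}$ that were not tested against $z_j$ with support $U_j$, and moves to stage $j-1$. Once a block has given $(g-1)s$ dependent answers, the adversary makes all its remaining choices by the same rule and answers truthfully from then on.

These choices always exist. At most $s$ tests have support $U_j$, so condition 1 excludes at most $2s/n\le n/2$ elements. The block has given fewer than $ns$ dependent answers, so condition 2 excludes fewer than $n$ elements. Since $|U_j|\ge2n$, a choice remains. Condition 2 ensures that the next stage starts with fewer than $s$ tests of support $U_{j-1}$. Hence the rule can complete the block at any moment, and by Lemma 3 the completion agrees with all earlier answers.

Suppose the algorithm stops while some block has given fewer than $(g-1)s$ dependent answers. Each finished stage accounts for $s$ of them, so this block is in a stage $j\ge2$. After $z_j$ is chosen, there are at least

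$$\binom{\lceil n/2\rceil}{j}\ge\binom{\lceil n/2\rceil}{2}>2\omega$$

choices of $E_j$, and they give distinct families $\mathrm{Fa}(z_j)$. One of these families is not a subproblem of the output, so the algorithm fails on a graph consistent with all its answers. Therefore $q\ge m(g-1)s=\Omega(d\omega^2)$. □

## B LIMITATIONS

The results assume oracle CITs and no selection bias, and we report no experiments. Conditioning sets can contain up to $d-2$ variables, which is demanding with finite data.

The subroutine must be valid under confounding, because a subproblem can omit common causes of its variables. Only the size of the largest subproblem is minimized. The time bound in Theorem 4 excludes the final orientation rules, which take polynomial time and use no tests.

For $\omega$ above the order of $d/\log^2d$, our pairwise bound exceeds $O(d^2)$ by up to a factor $\log^2d$. Theorem 5(ii) shows that one logarithmic factor is unavoidable at $\omega=\lfloor d/2\rfloor$. Whether the second is necessary remains open.
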